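# How long the center must wait in Federated Learning: Sharp limits when upload queues are correlated with client data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical-horizontal federated learning (VHFL), uploads cross M/G/1 queues with hyper-exponential service and are dropped after a deadline $T_p$. In the analysis of Wan et al., this loss changes only a constant in the $O(1/n)$ rate for $n$ uploads. We determine the best possible rate when the queues differ among clients, are unobserved, and may be correlated with the data. We assume a smooth Polyak–Łojasiewicz loss, bounded gradient variance, and that each client is used once.

If every delay tail decays at rate at least $a$, the minimax excess loss over all algorithms is $n^{-\beta}$ up to powers of $\ln n$. The graph of $\beta$ against $aT_p/\ln n$ is an explicit cycloid, capped at 1. A fixed deadline gives $\exp(-4\sqrt{aT_p\ln n/\pi})$, which is slower than every power of $n$. The rate $1/n$ returns at the sharp threshold $aT_p=0.2077\ldots\times\ln n$, whereas equal weighting needs $0.5\ln n$. Weighting each VHFL upload by an explicit function of its delay attains these bounds.

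Polynomial rates at a fixed deadline remain impossible when only the load varies, in an arbitrarily short interval. For that case we find the exact leading exponent, and show that a finite traffic count held by the center doubles it.

## I. Introduction

A federated learning (FL) system cannot wait for every upload. The center sets a deadline and trains on what has arrived. If lateness is unrelated to the data, this only reduces the sample size. In network applications, however, the two are naturally related. A cell whose traffic is to be predicted may also be a cell whose uploads are delayed by that traffic.

Wan et al. [1] proposed VHFL, in which the center contributes its own global features to training, and tested it on throughput prediction. They model the uplink by an M/G/1 queue, compute the probability $\gamma$ of meeting the deadline, and replace the number $K$ of uploads per epoch by $K\gamma$ in their convergence bounds. Their rule for choosing the deadline follows from this replacement. It treats the received uploads as a representative sample, which is justified when delay and data are independent.

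Three questions arise when each client has its own queue. Can any algorithm retain the rate of [1]? If not, how long must the deadline be to restore it? Can the center's observations of the traffic replace waiting? We answer them with matching lower and upper bounds.

### A. Related works

Bias from uneven participation can be corrected by storing each client's last update [2] or by learning its participation frequency [3], [4]. These methods need the same clients to return. Other work estimates inclusion probabilities from observed covariates [5], [6]. In survey statistics, callbacks and response times are used under structural models of the response mechanism [7], [8]. Root-$n$ estimation with a shadow variable is studied in [9], under the condition that a certain integral equation is solvable. In our setting the population loss is identifiable, but a fixed deadline allows no polynomial rate.

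Donoho and Liu [10] and Polyanskiy and Wu [11] showed that the minimax risk of a linear functional is governed by a modulus of continuity. By [11], averages of a suitable function of the observations are optimal up to constants. The modulus must still be evaluated for each problem, and [11] does so by complex analysis for several "unseen species" problems. Our pairing of a weighted average with a two-point lower bound follows this approach.

The closest analytic result is due to Brown and Grabovsky [12]. They show that a completely monotone function known to precision $\epsilon$ on $[0,T]$ is determined at a fixed point $x>T$ to precision $\epsilon^{(2/\pi)\arcsin(T/x)+o(1)}$. We use the conformal map behind this exponent. In our problem the relevant point and the interval both grow with $n$, and the noise level varies exponentially along the interval. These effects determine the cycloid and its threshold, and they are not covered by [12].

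Our second theorem uses Chebyshev approximation and moment matching, as in Wu and Yang [13]. The optimization step is a standard analysis of biased stochastic gradients [14]. We are not aware of an earlier determination of the rates below, even for estimating a scalar mean.

### B. Contributions

All results concern smooth Polyak–Łojasiewicz (PL) losses with bounded gradient variance, a hard deadline, and clients that are used once and do not observe their queues.

1. For queues with tail decay rate at least $a$, we determine the minimax excess loss up to powers of $\ln n$, for all deadlines bounded away from zero. The lower bound allows arbitrary local training and arbitrary message contents.
2. We give explicit aggregation weights that attain this rate without adding any exchange to VHFL. Asymptotically, they reach $O(1/n)$ with a deadline about 2.4 times shorter than equal weighting needs. No algorithm improves this factor.
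3. For a common service law, loads in a fixed interval and a fixed deadline, the minimax loss is $\exp(-(\kappa+o(1))\ln n/\ln\ln n)$, with $\kappa$ explicit. A traffic count over any fixed window changes $\kappa$ to exactly $2\kappa$.

## II. VHFL with Heterogeneous Queues

### A. Problem formulation and system model

Let $w=(w_0,\bar w)$ collect the weights of the central and federal models. A client has data $\xi$, which include the center's global features for its samples, and loss $F(w;\xi)$. The objective is
$$f(w)=E[F(w;\xi)],\qquad f^*=\min_w f(w).$$

The client's upload crosses a stable first-come-first-served M/G/1 queue $Q$. As in [1], the queue has arrival rate $\lambda_N$ and service density
$$B(t)=\alpha_1\mu_1e^{-\mu_1t}+\alpha_2\mu_2e^{-\mu_2t},\qquad \mu_1\ge\mu_2>0, \tag{1}$$
where $\alpha_1,\alpha_2\ge0$ sum to 1. Its mean service time is $\bar s=\alpha_1/\mu_1+\alpha_2/\mu_2$, and its load is $\rho=\lambda_N\bar s<1$.

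The parameters of $Q$ may vary among clients, and the joint law of $(\xi,Q)$ is arbitrary. Given $(\xi,Q)$, the delay $D$ has the stationary sojourn-time law of $Q$. Neither the client nor the center observes $Q$.

Each of $T_g$ global epochs draws $K$ new independent clients, and $n=KT_g$. An upload with $D>T_p$ is lost permanently. For the other uploads, the center can read $D$ from a timestamp.

An *algorithm* is any randomized rule that computes $\hat w$ from the global features of all $n$ clients and from $(D,\xi)$ for the on-time clients. Since it receives their raw data, it can simulate any local training, any encoding of messages, and any adaptive deadlines not exceeding $T_p$. For a given class of problems, define
$$\mathcal E(n,T_p)=\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ E[f(\hat w)-f^*].$$
Our upper bounds use only the messages of VHFL, not the raw data.

### B. Background technique: the delay distribution

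A hat on a density denotes its Laplace transform. Let $B_e(t)=\bar s^{-1}\int_t^\infty B$. The Pollaczek–Khinchine formula [15] gives the delay density $p_Q$ through
$$\hat p_Q(s)=\frac{(1-\rho)\hat B(s)}{1-\rho\hat B_e(s)}
=\frac{(1-\rho)\,[(\alpha_1\mu_1+\alpha_2\mu_2)s+\mu_1\mu_2]}{(s+\mu_1)(s+\mu_2)-\lambda_N(s+\alpha_2\mu_1+\alpha_1\mu_2)}. \tag{2}$$
As in [1], let $s_2\le s_1<0$ be the roots of the last denominator. We call $-s_1$ the *decay rate* of the queue.

### C. Delay-weighted VHFL

Algorithm 1 is VHFL with one local step and a scalar weight $H_j$ on each upload. Lost uploads have weight zero.

> **Algorithm 1: Delay-weighted VHFL**
>
> Start from $w^0=0$. For $t=0,\dots,T_g-1$:
>
> 1. The center sends $\bar w^t$ and the processed global features to $K$ new clients.
> 2. Each client uploads the gradients of its loss with respect to $\bar w$ and the processed features.
> 3. For each on-time client $j$, the center obtains $\nabla F(w^t;\xi_j)$ by back-propagation and computes $H_j$.
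> 4. The center sets $w^{t+1}=w^t-\frac{\eta^t}{K}\sum_jH_j\nabla F(w^t;\xi_j)$.

Suppose that all decay rates are at least $a$. Put $M=(\ln n)/\pi$ and $T=\min\{aT_p,\ln n\}$, and define
$$\Phi(v)=\frac{\exp\left(Mv+\frac T2\cot\frac v2\right)}{1-\cos v},\qquad
h(t)=\frac{\int_{\mathbb R}\Phi(\frac\pi2+iu)\,\mathbf 1\{t\le T/\cosh u\}\,du}{\int_{\mathbb R}\Phi(\frac\pi2+iu)\,du}. \tag{3}$$
Both integrals are real by conjugate symmetry, and Appendix B shows that the denominator is positive. We use $H_j=h(aD_j)$.

The function $h$ is a signed mixture of the earlier deadlines $T/\cosh u$. The mixture is chosen so that $E[H_j\mid Q]$ is close to 1 for all admissible queues simultaneously.

## III. Convergence Analysis

### A. Basic assumptions

**Assumption 1 (Loss).** For fixed $L\ge\mu>0$ and $\sigma,\Delta>0$, the loss $f$ is $L$-smooth and $f(0)-f^*\le\Delta$. For every $w$,
$$\|\nabla f(w)\|^2\ge2\mu(f(w)-f^*),\qquad E\nabla F(w;\xi)=\nabla f(w),\qquad E\|\nabla F(w;\xi)-\nabla f(w)\|^2\le\sigma^2 .$$

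**Assumption 2 (Network).** Every queue has decay rate at least a known $a>0$.

**Remark 1.** The model also describes stateless clients that draw a new pair $(\xi,Q)$ in every epoch. All of them then have the same expected loss, which is the i.i.d. case of [1]. The obstruction below therefore comes only from the dependence between delay and gradient noise.

### B. Convergence bound

Let $\phi_*=0.8317\ldots$ solve $\phi+\sin\phi=\pi/2$, and put
$$c_*=\tfrac2\pi(1-\cos\phi_*)=0.2077\ldots$$
For $0\le c\le c_*$, define $\beta(c)$ by the cycloid
$$c=\tfrac2\pi(1-\cos\phi),\qquad \beta(c)=\tfrac2\pi(\phi+\sin\phi),\qquad 0\le\phi\le\phi_* . \tag{4}$$
For $c>c_*$, put $\beta(c)=1$.

**Theorem 1.** *Consider the problems satisfying Assumptions 1 and 2, and fix $t_0>0$. There is a constant $C=C(L,\mu,\sigma,\Delta,t_0)$ such that, for $n\ge C$ and $aT_p\ge t_0$,*
$$\frac{n^{-\beta}}{C(\ln n)^{8}}\ \le\ \mathcal E(n,T_p)\ \le\ C(\ln n)^4\,n^{-\beta},\qquad \beta=\beta\Big(\frac{aT_p}{\ln n}\Big). \tag{5}$$
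*If $aT_p\ge(c_*+\delta)\ln n$ for a fixed $\delta>0$, then $\mathcal E(n,T_p)=\Theta(1/n)$.*

*Algorithm 1 with the weights (3) attains the upper bounds whenever $K\le T_g$. The lower bounds hold for linear regression with two parameters and a fixed, known distribution of queues: M/M/1 queues whose mean delays are uniform on $(0,1/a]$.*

The proof, including the learning rates, is in Appendices A and B.

Since $\beta(c)=4\sqrt{c/\pi}\,(1+O(c))$ as $c\to0$, a fixed deadline gives
$$\mathcal E(n,T_p)=\exp\Big(-4\sqrt{aT_p\ln n/\pi}+O(\ln\ln n)\Big). \tag{6}$$
Every client meets this deadline with probability at least $1-e^{-aT_p}$. Hence no fixed guarantee $\gamma<1$ on the success rate ensures a polynomial convergence rate. The hard losses satisfy $\|\nabla f\|^2=2\mu(f-f^*)$, so the same is true for the gradient norm in the non-convex bound of [1].

On the other hand, (6) tends to zero, while equal weighting has an error floor. For example, let half the clients have label $+1$ and exponential delay of rate $a$. Let the other half have label $-1$ and rate $2a$. The mean label is 0, but among on-time clients it is $-e^{-aT_p}/(2+e^{-aT_p})$. The minimizer of their squared loss thus has excess population loss $\Theta(e^{-2aT_p})$. This is $O(1/n)$ only if $aT_p\ge\frac12\ln n-O(1)$.

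Theorem 1 lowers the coefficient $\frac12$ to $c_*$. Because $\beta(c)<1$ for $c<c_*$, it cannot be lowered further.

## IV. Network Analysis with a Global Traffic Observation

Assumption 2 allows very different queues, including arbitrarily fast ones. We now consider a much smaller departure from the single queue of [1]. We also let the center measure the traffic on each path.

**Assumption 3 (Varying load).** All queues have the same known service density (1). Their loads lie in a known interval $[\rho_1,\rho_2]$, with $0<\rho_1<\rho_2<1$. For every sampled client, on time or not, the center also observes a count $X$. Given $\rho$, this count is Poisson with mean $\tau\rho$ and is independent of $(\xi,D)$.

Thus $X$ models the number of arrivals in a separate measurement window of length $\tau\bar s$. The case $\tau=0$ means that there is no measurement. Define
$$\kappa=\operatorname{arccosh}\frac{2-\rho_1-\rho_2}{\rho_2-\rho_1}. \tag{7}$$

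**Theorem 2.** *Consider the problems satisfying Assumptions 1 and 3, with $T_p>0$ and $\tau\ge0$ fixed. Then*
$$\lim_{n\to\infty}\frac{\ln\ln n}{\ln n}\,\ln\frac1{\mathcal E(n,T_p)}=
\begin{cases}\kappa,&\tau=0,\\ 2\kappa,&\tau>0.\end{cases} \tag{8}$$
*If the center instead observes each load exactly, then $\mathcal E(n,T_p)=\Theta(1/n)$. In all three cases, Algorithm 1 with suitable weights attains the rate whenever $K\le T_g$.*

The proof is in Appendix C.

Any interval of loads, however short, therefore rules out every polynomial rate. The constant $\kappa$ depends on neither the deadline nor the service parameters. The reason is that the delay density is $1-\rho$ times an entire function of $\rho$. Removing the bias amounts to approximating $1/(1-\rho)$, and $\kappa$ is the rate of polynomial approximation of this function on $[\rho_1,\rho_2]$.

A polynomial of degree $k$ costs variance $(k!)^{2+o(1)}$ when built from timestamps, and $(k!)^{1+o(1)}$ when built from counts. This accounts for the factor two.

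## V. Numerical Illustration

The table evaluates the exponent of $1/n$ in the worst-case excess loss at the deadline $aT_p=c\ln n$. These are values of the formulas above, not simulations. Logarithmic factors will matter at moderate $n$.

| $c$ | 0.01 | 0.05 | 0.10 | 0.15 | 0.2078 | 0.50 |
|---|---|---|---|---|---|---|
| Equal weights (error floor) | 0.020 | 0.100 | 0.200 | 0.300 | 0.416 | 1 |
| Optimal, $\beta(c)$ | 0.225 | 0.501 | 0.704 | 0.857 | 1 | 1 |

One queue simulated in [1] has $\lambda_N=2$, $\mu_1=8$, $\mu_2=2$ and $\alpha_1=\alpha_2=\frac12$. Its decay rate is $4-\sqrt{10}\approx0.838$. With this value of $a$, the critical deadline is about $0.248\ln n$, against $0.597\ln n$ for equal weights.

The load of that queue is $0.625$. If the load ranges over $[0.5,0.75]$, then $\kappa=\operatorname{arccosh}3\approx1.763$.

## VI. Conclusion

When unobserved queues are correlated with client data, a deadline changes the convergence rate itself, and the success probability no longer describes its cost. We determined this cost over all algorithms for two classes of queues. In both, scalar weights on the existing VHFL uploads are optimal to the stated precision.

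The lower bounds are minimax statements, and the hard dependence between labels and queues varies with $n$. They do not cover clients that resend the same data in later epochs, or deadlines bounded only on average. The exact power of $\ln n$ in (5) remains open.

## Appendix A: Two General Lemmas

Throughout the appendices, $\ell=\ln n$ and $n$ is large. The letter $C$ denotes positive constants that do not depend on $n$ and may change between occurrences.

**Lemma 1.** *Let Assumption 1 hold and $K\le T_g$. Suppose that the weight $H$ is a fixed function of a client's delay and of the center's observation of its queue, with*
$$|E[H\mid\xi,Q]-1|\le\epsilon\le\tfrac12,\qquad E[H^2\mid\xi,Q]\le V,\qquad 1\le V\le n.$$
*Take $\eta^t=4/(\mu(t+l_0))$, where $l_0=16(L/\mu)\max\{1,V/K\}$. Then Algorithm 1 satisfies*
$$E f(w^{T_g})-f^*\le\frac{\sigma^2\epsilon^2}{\mu}+\frac{8L\sigma^2+256L^2\Delta}{\mu^2}\cdot\frac Vn .$$

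*Proof.* Condition on the current iterate $w$, and let $\tilde g$ be the weighted average gradient. Put $G=\|\nabla f(w)\|^2+\sigma^2$, so that $E\|\nabla F(w;\xi)\|^2\le G$. Then
$$\|E\tilde g-\nabla f\|^2\le\epsilon^2G,\qquad E\|\tilde g-E\tilde g\|^2\le VG/K.$$
Smoothness and $\eta\le1/L$ give
$$Ef(w-\eta\tilde g)\le f(w)-\frac\eta2\|\nabla f\|^2+\frac\eta2\Big(\epsilon^2+\frac{L\eta V}K\Big)G .$$
The quantity in parentheses is at most $\frac12$. Put
$$x_t=Ef(w^t)-f^*-\frac{\sigma^2\epsilon^2}{\mu},\qquad s=t+l_0,\qquad A=\frac{8LV\sigma^2}{\mu^2K}.$$
The PL inequality yields $x_{t+1}\le(1-2/s)x_t+A/s^2$. Hence
$$s(s-1)x_{t+1}\le(s-1)(s-2)x_t+A.$$
Summing gives $x_{T_g}\le l_0^2\Delta/T_g^2+A/T_g$. Finally, $\max\{T_g^{-2},V^2/n^2\}\le V/n$. ∎

For the lower bounds, fix a distribution of queues. Let $p_Q(t,j)$ be the density of $(D,X)$ given $Q$, with $X=0$ when there is no measurement. For a function $\psi(Q)$, put
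$$\bar p(t,j)=E[p_Q(t,j)],\qquad p_\psi(t,j)=E[\psi(Q)p_Q(t,j)].$$

**Lemma 2.** *If $\psi$ is real, $|\psi|\le1$, and*
$$\chi^2:=\sum_j\int_0^{T_p}\frac{p_\psi(t,j)^2}{\bar p(t,j)}\,dt\le\frac1n,$$
*then $\mathcal E(n,T_p)\ge(E\psi)^2/C$. Moreover, $\mathcal E(n,T_p)\ge1/(Cn)$ even if $Q$ is observed.*

*Proof.* Let all features equal 1, and let the label be $y_0Y$, where $Y\in\{-1,1\}$ and $y_0=\min\{\sigma/\mu,\sqrt{\Delta/\mu}\}$. Take
$$F(w;\xi)=\tfrac\mu4(w_0+\bar w-y_0Y)^2 .$$
Then $f-f^*=\frac\mu4(w_0+\bar w-y_0EY)^2$. Assumption 1 holds for every law of $Y$, with equality in the PL condition.

Compare the hypotheses $E[Y\mid Q]=0$ and $E[Y\mid Q]=\psi(Q)$. Observations of late clients have the same probabilities under both. An on-time observation $(t,j,y)$ has density $\bar p/2$ under the first and $(\bar p+yp_\psi)/2$ under the second. The chi-square divergence for one client is therefore $\chi^2$.

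For $n$ clients the divergence is at most $e-1$, so the total variation distance is at most $\frac12\sqrt{e-1}<\frac23$. Under one of the hypotheses, the sum of the two output weights is thus at least $y_0|E\psi|/2$ away from $y_0EY$ with probability at least $\frac16$. This gives
$$\mathcal E\ge\mu y_0^2(E\psi)^2/96.$$

For the last claim, take the constant $\psi=n^{-1/2}$. The divergence is then at most $1/n$ even if $Q$ and $Y$ are always observed. ∎

## Appendix B: Convergence Analysis

Rescale time so that $a=1$. For $v=b+iu$, we use the identities
$$\operatorname{Re}\cot\frac v2=\frac{\sin b}{\cosh u-\cos b},\qquad
\operatorname{Re}\tan\frac v2=\frac{\sin b}{\cosh u+\cos b}, \tag{9}$$
$$|1-\cos v|=\cosh u-\cos b,\qquad \frac2{\sin v}=\cot\frac v2+\tan\frac v2 . \tag{10}$$

Recall that $M=\ell/\pi$ and $T=\min\{T_p,\ell\}$. For large $n$ we have $1/M\le T<4M$. Define $\phi\in(0,\pi)$ and $\Gamma$ by
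$$T=2M(1-\cos\phi),\qquad \Gamma=\int_0^T\sqrt{\frac Mt-\frac14}\,dt=M(\phi+\sin\phi). \tag{11}$$
The integral is evaluated by substituting $t=2M(1-\cos\phi')$. By (4), $2\Gamma\ge\beta\ell$, with equality when $T_p\le c_*\ell$. Also $\Gamma\ge M\phi\ge\sqrt{MT}$.

### A. Upper bound

**Step 1: Reduction to exponential delays.** The numerator in (2) vanishes at $s=-z$, where $z=(\alpha_2/\mu_1+\alpha_1/\mu_2)^{-1}$. This harmonic mean lies in $[\mu_2,\mu_1]$ and is at most $\alpha_2\mu_1+\alpha_1\mu_2$. The denominator is therefore nonpositive at $-z$, so $s_2\le-z\le s_1$.

Consequently, either a factor cancels or both residues in (2) are positive. In both cases the delay is a mixture of exponential laws with rates at least $-s_1\ge1$. It suffices to bound the moments of $h(D)$ when $D$ is exponential with rate $\theta\ge1$.

Define
$$J(\theta)=\int_{\mathbb R}\Phi(v)\,e^{-\theta T/\sin v}\,du,\qquad v=\tfrac\pi2+iu .$$
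On this line $\sin v=\cosh u$, so (3) gives
$$Eh(D)=1-J(\theta)/J(0). \tag{12}$$

**Step 2: The numerator.** The integrand is analytic in $0<\operatorname{Re}v<\pi$ and is $O(e^{-|u|})$ as $|u|\to\infty$. We may therefore move the line to $b=1/M$. By (9) and (10),
$$\operatorname{Re}\Big(\frac T2\cot\frac v2-\frac{\theta T}{\sin v}\Big)\le0\qquad(\theta\ge1).$$
Since $\cosh u-\cos b\ge(u^2+b^2)/3$ for $0<b\le1$, we obtain
$$|J(\theta)|\le e\int_{\mathbb R}\frac{3\,du}{u^2+M^{-2}}\le26M. \tag{13}$$

**Step 3: The denominator.** Keep $M$ fixed and write $j(T)$ for $J(0)$ as a function of $T$. With $\zeta=\cot(v/2)$, we have $1/(1-\cos v)=(1+\zeta^2)/2=-d\zeta/dv$. Hence
$$\partial_T\Phi=\tfrac\zeta2\Phi,\qquad \partial_v\Phi=\Big(M-\tfrac T4(1+\zeta^2)-\zeta\Big)\Phi .$$
The integral of $\partial_v\Phi$ along the line is zero, so $Tj''+2j'=(M-T/4)j$. Thus $y(t)=t\,j(t)$ solves the Coulomb wave equation
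$$y''=\omega^2y,\qquad \omega(t)=\sqrt{M/t-1/4},\qquad y(0)=0,\qquad y'(0)=j(0).$$

To find $j(0)$, move the line to the left by $2\pi$. This multiplies the integral by $e^{-2\pi M}$. It crosses one pole of $e^{Mv}/(1-\cos v)$, at $v=0$, with residue $2M$. Therefore
$$(1-e^{-2\pi M})\,j(0)=4\pi M.$$
It follows that $y$ is positive and convex on $(0,4M)$, and that $y(1/M)\ge4\pi$.

The function $Z=y'-\omega y$ has $Z(0+)=j(0)>0$ and satisfies
$$Z'=-\omega Z-\omega'y\ge-\omega Z.$$
So $Z$ stays positive, which means $y'/y\ge\omega$. Since $\int_0^{1/M}\omega\le2$, we get $y(T)\ge4\pi e^{\Gamma-2}\ge e^\Gamma$. That is,
$$J(0)\ge e^\Gamma/T. \tag{14}$$

**Step 4: Bias and variance.** By (12)–(14), the bias is at most
$$\epsilon=26MTe^{-\Gamma}.$$
By (9) and (10),
$$|\Phi(\tfrac\pi2+iu)|=\sqrt n\;e^{T/(2\cosh u)}/\cosh u .$$
The quantity $J(0)(1-h(t))$ is the integral of $\Phi$ over the set where $T/\cosh u<t$. Since $\int_{\mathbb R}du/\cosh u=\pi$,
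$$|1-h(t)|\le\pi T\sqrt n\,e^{-\Gamma}e^{t/2}.$$
Moreover, $h=0$ beyond $T$, and $\int_0^T\theta e^{-(\theta-1)t}dt\le1+T$. Hence $Eh(D)^2$ is at most
$$V=2+20T^2(1+T)\,ne^{-2\Gamma}.$$

Since $\Gamma\ge\sqrt{Mt_0}$, we have $\epsilon\le\frac12$ and $V\le n$ for large $n$. Lemma 1 bounds the excess loss by
$$C\big(n^{-1}+\ell^4e^{-2\Gamma}\big),$$
which proves the upper bound in (5).

If $T_p\ge(c_*+\delta)\ell$, then $2\Gamma\ge(1+\delta')\ell$ for some $\delta'>0$ depending on $\delta$. The bound is then $O(1/n)$.

### B. Lower bound

For $T_p\ge c_*\ell$, the last claim of Lemma 2 suffices. Assume that $t_0\le T=T_p\le c_*\ell$, so that $\phi\le\phi_*$.

Take M/M/1 queues with a common arrival rate $\lambda_N$ and service rate $\lambda_N+\theta$, where $\theta$ has density $\theta^{-2}$ on $[1,\infty)$. The delay is exponential with rate $\theta$, and its mean $1/\theta$ is uniform on $(0,1]$. Since $1/\theta\ge e^{-(\theta-1)}$,
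$$\bar p(t)=\int_1^\infty\frac{e^{-\theta t}}\theta\,d\theta\ge\frac{e^{-t}}{1+t}. \tag{15}$$
We construct $\psi$ so that $p_\psi$ is undetectably small before the deadline but has a large integral after it.

**Step 1: A bounded function on a strip.** For $|\operatorname{Re}v|<\pi$, put
$$\Psi(v)=\exp\Big(-Mv+\frac T2\tan\frac v2\Big).$$
By (9), on the line $\operatorname{Re}v=b$ it is bounded by
$$S(b)=\exp\Big(-Mb+\frac T2\tan\frac{\max\{b,0\}}2\Big).$$
We remove its singularity at $v=\pi$ with a Cauchy integral. For $|b|<\pi$, integrate upward and define
$$I_b(v)=\frac1{2\pi i}\int_{\operatorname{Re}v'=b}\Psi(v')\frac{e^{(v-v')^2}}{v-v'}\,dv' .$$
For $0<|\operatorname{Re}v-b|\le2\pi$, the Gaussian factor gives
$$|I_b(v)|\le CS(b)/|\operatorname{Re}v-b|.$$

Let $d=1/M$ and $\Psi_0=I_{-3d}$, which is analytic for $\operatorname{Re}v>-3d$. By the residue theorem, for $-3d<b<\pi$,
$$\Psi_0(v)=\begin{cases}I_b(v),&b<\operatorname{Re}v,\\ \Psi(v)+I_b(v),&b>\operatorname{Re}v.\end{cases}$$
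The choices $b=-3d$, $b=\frac\pi2-d$ and $b=\pi-\phi_*$ give, respectively,
$$|\Psi_0(v)|\le CM\qquad(-2d\le\operatorname{Re}v\le\pi+2d), \tag{16}$$
$$|\Psi_0(v)|\le CMn^{-1/2}e^{T/2}\qquad(\tfrac\pi2\le\operatorname{Re}v\le\pi), \tag{17}$$
$$|\Psi_0(v)-\Psi(v)|\le Cn^{-1/2}\qquad(0\le\operatorname{Re}v\le\tfrac\pi2). \tag{18}$$
For (18) we used $T/2\le M(1-\cos\phi_*)$, which implies
$$\ln S(\pi-\phi_*)\le-M\pi+M(\phi_*+\sin\phi_*)=-\ell/2.$$

**Step 2: Transfer to the delay variable.** Define
$$P(z)=\Psi_0(v)+\Psi_0(\pi-v),\qquad \sin v=T/z,\qquad -2d<\operatorname{Re}v<\pi+2d .$$
Two points of this strip have the same sine only if they are equal or sum to $\pi$. So $P$ is well defined and analytic, the singularity at $z=T$ being removable.

The sine maps the strip onto the region to the right of the hyperbola branch
$$\{-\sin(2d)\cosh u+i\cos(2d)\sinh u:\ u\in\mathbb R\}.$$
This region contains the sector $|\arg z|<\frac\pi2+2d$, which is invariant under $z\mapsto T/z$. Thus $P$ is analytic on this sector. It satisfies $P(\bar z)=\overline{P(z)}$, and $|P|\le CM$ by (16).

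For $0<t\le T$, we have $v=\frac\pi2+iu$ with $t=T/\cosh u$. By (9), $|\Psi(v)|=|\Psi(\pi-v)|=n^{-1/2}e^{t/2}$. Hence (18) gives
$$|P(t)|\le Cn^{-1/2}e^{t/2}\qquad(0<t\le T). \tag{19}$$

For $t>T$, we have $v=\arcsin(T/t)\in(0,\frac\pi2)$. By (17) and (18),
$$|P(t)-\Psi(v)|\le CMn^{-1/2}e^{t/2}. \tag{20}$$
By (10), the main term satisfies
$$e^{-t}\Psi(v)=\exp\Big(-Mv-\frac T2\cot\frac v2\Big)>0 .$$
At $t_1=T/\sin\phi=2M\tan(\phi/2)\le M$, this equals $e^{-\Gamma}$.

For $t\ge t_1$ we have $v\le\phi$, and the derivative of $\frac T2\cot\frac v2$ with respect to $t$ is $\frac12(1+\sec v)<2$. Therefore $e^{-t}\Psi(v)\ge e^{-\Gamma-2}$ on $[t_1,t_1+1]$. With $R(z)=P(z)/(1+z)^2$, the bounds (19) and (20) yield
$$\int_0^\infty e^{-t}R(t)\,dt\ge\frac{e^{-\Gamma-2}}{(M+2)^2}-CMn^{-1/2}. \tag{21}$$

**Step 3: Realization by labels.** Let $\mathcal C$ be the boundary of the sector $|\arg z|<\frac\pi2+d$, oriented upward. Put
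$$m(s)=\frac1{2\pi i}\int_{\mathcal C}e^{sz}R(z)\,dz,\qquad s\ge0 .$$
This function is real, and
$$|m(s)|\le CM\int_0^\infty\frac{e^{-sr\sin d}}{1+r^2}\,dr\le\frac{C_1M^2}{1+s}$$
for a constant $C_1\ge1$. By Fubini's theorem and Cauchy's formula, for $t>0$,
$$\int_0^\infty e^{-st}m(s)\,ds=\frac1{2\pi i}\int_{\mathcal C}\frac{R(z)}{t-z}\,dz=R(t).$$

Set $\psi(\theta)=\theta\,m(\theta-1)/(C_1M^2)$. Then $|\psi|\le1$ and
$$p_\psi(t)=\frac{e^{-t}R(t)}{C_1M^2}.$$
By (15) and (19), for large $n$,
$$\chi^2\le\frac C{M^4n}\int_0^T\frac{dt}{(1+t)^3}\le\frac1n .$$
So Lemma 2 applies, with $E\psi=\int_0^\infty p_\psi(t)\,dt$.

Let $C_2$ be a sufficiently large constant.

- If $e^{-\Gamma}\ge C_2M^3n^{-1/2}$, then (21) gives $E\psi\ge e^{-\Gamma}/(CM^4)$. Hence $\mathcal E\ge e^{-2\Gamma}/(CM^8)$.
- Otherwise, $\mathcal E\ge1/(Cn)$ already implies $\mathcal E\ge e^{-2\Gamma}/(CM^6)$.

Since $e^{-2\Gamma}=n^{-\beta}$, Theorem 1 follows. ∎

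## Appendix C: Network Analysis

In this appendix, constants may depend on all fixed parameters, but not on $n$, $\rho$ or the degree $k\ge1$. Put $\nu=2$ if $\tau=0$, and $\nu=1$ if $\tau>0$.

Expanding (2) in powers of $\rho$ shows that the delay density is $(1-\rho)q_\rho(t)$, where
$$q_\rho(t)=\sum_{m\ge0}\rho^m(B*B_e^{*m})(t),\qquad 0\le(B*B_e^{*m})(t)\le\mu_1\frac{(t/\bar s)^m}{m!}. \tag{22}$$
The bound follows from $B\le\mu_1$ and $B_e\le1/\bar s$. In particular, $0<B(T_p)\le q_\rho(t)\le C$ on $[0,T_p]$.

### A. Lower bound

Let $r=(\rho_2-\rho_1)/2$. Take $\rho=(\rho_1+\rho_2)/2+r\cos\vartheta$, with $\vartheta$ uniform on $[0,\pi]$. Then $1-\rho=r(\cosh\kappa-\cos\vartheta)$. Choose
$$\psi=\frac{(1-\rho_2)\cos k\vartheta}{1-\rho}.$$
We have $|\psi|\le1$, and the Fourier series of the Poisson kernel gives
$$E\psi=\frac{1-\rho_2}{r\sinh\kappa}\,e^{-\kappa k}. \tag{23}$$
The factor $1-\rho$ cancels in $p_\psi$:
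$$p_\psi(t,j)=(1-\rho_2)\frac{\tau^j}{j!}\,E\big[\cos(k\vartheta)\,\rho^je^{-\tau\rho}q_\rho(t)\big].$$

By (22), for $t\le T_p$ the coefficient of $\rho^m$ in $e^{-\tau\rho}q_\rho(t)$ is at most $\mu_1(\tau+T_p/\bar s)^m/m!$ in absolute value. Also, $\cos k\vartheta$ is orthogonal to all polynomials in $\rho$ of degree less than $k$. Writing $k_j=\max\{k-j,0\}$, we obtain
$$|p_\psi(t,j)|\le\frac{C^k\tau^j}{j!\,k_j!},\qquad \bar p(t,j)\ge\frac{(\tau\rho_1)^j}{C\,j!}.$$
Therefore
$$\chi^2\le C^k\sum_{j\ge0}\frac{(\tau/\rho_1)^j}{j!\,(k_j!)^2}.$$

If $\tau=0$, only the term $j=0$ occurs, and the sum is $(k!)^{-2}$. If $\tau>0$, the terms with $j\le k$ sum to at most $(1+\tau/\rho_1)^k/k!$, and the others to at most $C^k/k!$. In both cases $\chi^2\le C^k/(k!)^\nu$.

By Stirling's formula, this is at most $1/n$ for some $k=(1+o(1))\ell/(\nu\ln\ell)$. Lemma 2 and (23) give
$$\mathcal E\ge\exp\Big(-\Big(\frac{2\kappa}\nu+o(1)\Big)\frac\ell{\ln\ell}\Big). \tag{24}$$

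### B. Upper bound

We use Bernstein's approximation theorem [16, Theorem 8.2] in the following form. Suppose a function is real on $[\rho_1,\rho_2]$ and analytic inside the ellipse through 1 with foci $\rho_1,\rho_2$. Then, for each $0<\kappa'<\kappa$, there are real polynomials $P_k$ of degree at most $k$ that approximate it on the interval with error at most $Ce^{-\kappa'k}$.

The interior of this ellipse lies in the unit disk. The $P_k$ are uniformly bounded on the interval, so expanding them in Chebyshev polynomials shows that their monomial coefficients are at most $C^k$ in absolute value.

Fix $\kappa'$ and $\delta\in(0,1)$. We construct weights with
$$\epsilon\le Ce^{-\kappa'k},\qquad V\le C^k(k!)^\nu. \tag{25}$$

**Case $\tau>0$.** Let $t_2=\min\{T_p,\bar s/3\}$ and $\gamma_2(\rho)=(1-\rho)\int_0^{t_2}q_\rho$. Since
$$\int_0^{t_2}B*B_e^{*m}\le3^{-m}\int_0^{t_2}B,$$
the term $m=0$ dominates the series, and $\gamma_2$ has no complex zero in $|\rho|<1$. Let $P_k(\rho)=\sum_m a_m\rho^m$ approximate $1/\gamma_2$. With $(X)_m=X(X-1)\cdots(X-m+1)$, set
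$$H=\mathbf 1\{D\le t_2\}\sum_{m=0}^ka_m\tau^{-m}(X)_m .$$
The Poisson factorial moments are
$$E[(X)_m\mid\rho]=(\tau\rho)^m,\qquad E[(X)_m^2\mid\rho]=\sum_{l=0}^m\binom ml^2l!\,(\tau\rho)^{2m-l}\le C^mm! .$$
Thus $E[H\mid\xi,\rho]=\gamma_2(\rho)P_k(\rho)$, and (25) follows.

**Case $\tau=0$.** Let $P_k$ approximate $1/(1-\rho)$. We first express $P_k(\rho)$ through derivatives of $q_\rho$ at $t=0$.

The Laplace transform of $q_\rho$ is rational, so $q_\rho$ extends to an entire function of $t$. Put $U(x)=\hat B(1/x)/x$ and $W(x)=\hat B_e(1/x)$. Expanding (2) at infinity gives
$$\sum_{m\ge0}q_\rho^{(m)}(0)\,x^m=\frac{U(x)}{1-\rho W(x)}. \tag{26}$$
Here $U$ and $W$ are analytic near 0, with $U(0)=B(0)>0$, $W(0)=0$ and $W'(0)=1/\bar s$.

Fix a small closed disk about 0 on which $U$ has no zero, $W$ vanishes only at 0, and $|W|\le\frac12$. Cauchy's estimate gives $|q_\rho^{(m)}(0)|\le C^{m+1}$. Integrating over the boundary of the disk and using (26),
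$$\rho^j=\frac1{2\pi i}\oint\frac{W'\,dx}{W^{j+1}(1-\rho W)}
=\sum_{m=0}^jq_\rho^{(m)}(0)\cdot\frac1{2\pi i}\oint\frac{x^mW'\,dx}{W^{j+1}U}.$$
The terms with $m>j$ vanish because their integrands are analytic. The remaining coefficients are real and at most $C^{j+1}$ in absolute value. Hence $P_k(\rho)=\Lambda q_\rho$ for a functional
$$\Lambda q=\sum_{m=0}^kd_m\,q^{(m)}(0),\qquad |d_m|\le C^k,$$
that does not depend on $\rho$.

Consider the polynomials of degree at most $2k$, with the norm of $L^2[0,T_p]$. The orthonormal Legendre polynomials in this space have monomial coefficients at most $C^k$ in absolute value. So $\Lambda$ has norm at most $C^kk!$ on the space. Let $h_k$ be its Riesz representer, and set
$$H=h_k(D)\,\mathbf 1\{D\le T_p\}.$$
Since the delay density is bounded on $[0,T_p]$, we have $E[H^2\mid\xi,\rho]\le C^k(k!)^2$.

The Taylor polynomial of $q_\rho$ of degree $2k$ has the same value under $\Lambda$ as $q_\rho$. It differs from $q_\rho$ by at most $C^k/(2k)!$ on $[0,T_p]$. Therefore
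$$\Big|\int_0^{T_p}h_kq_\rho\,dt-P_k(\rho)\Big|\le\frac{C^kk!}{(2k)!}\le\frac{C^k}{k!}.$$
Since $E[H\mid\xi,\rho]=(1-\rho)\int_0^{T_p}h_kq_\rho\,dt$, this proves (25).

**Choice of the degree.** In both cases, take $k=\lfloor(1-\delta)\ell/(\nu\ln\ell)\rfloor$. Then $V\le n^{1-\delta+o(1)}$, and Lemma 1 gives
$$\mathcal E\le C\big(e^{-2\kappa'k}+n^{-\delta/2}\big).$$
The first term dominates for large $n$. Letting $\kappa'\uparrow\kappa$ and $\delta\downarrow0$ matches (24) and proves (8).

Finally, suppose that $\rho$ is observed exactly. Let $\gamma(\rho)=P(D\le T_p\mid\rho)$ and take $H=\mathbf 1\{D\le T_p\}/\gamma(\rho)$. Then $\epsilon=0$ and $V=\max_{\rho\in[\rho_1,\rho_2]}1/\gamma(\rho)<\infty$. Lemmas 1 and 2 give $\mathcal E=\Theta(1/n)$. ∎
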